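# Variable Selection without Low Effective Dimension: Dimension-Free Regret for High Dimensional Black-Box Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable selection scales Bayesian optimization to high dimensions by optimizing a few variables and filling in the rest. Its regret bounds are sublinear only when the unselected variables barely affect the objective. In this paper, we remove this requirement. For an arbitrary bounded function of any number $D$ of variables, our method SRE-VS competes with an oracle that is told the best $d$ variables. Only the oracle's $d$-dimensional problem needs to be smooth. If its smoothness is $\beta$ and the fill-in strategy resamples each variable uniformly with probability $\tau$, the regret after $T$ evaluations is $\tilde O\big(T(\tau^dT)^{-\beta/(d+2\beta)}\big)$, with no dependence on $D$. We prove a matching lower bound, and determine the cost of not knowing $d$ and $\beta$. Under random fill-in, this is the optimal rate for $d$ known variables, and it becomes $\tilde O(\sqrt T)$ for the squared exponential kernel. The running time is linear in $D$.

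## 1 Introduction

Bayesian optimization (BO) is widely used for expensive black-box functions, but its guarantees deteriorate quickly with the dimension $D$. Variable selection methods, such as Dropout [2], VS-BO [3] and MCTS-VS [1], therefore optimize a small subset of the variables and set the others by a *fill-in* strategy.

The usual justification is low effective dimension: only $d\ll D$ variables are *valid*, i.e., affect the objective. Song et al. [1] list this assumption as a limitation of MCTS-VS. Their regret bound charges for the Lipschitz constant of every unselected variable in every iteration, so it is linear in $T$ when all variables are valid. Yet their method performs well on locomotion tasks in which all variables are valid. They suggest that optimizing a few variables may be enough to reach the goal, even though the others matter.

This raises a basic question. Suppose that optimizing some unknown set of $d$ variables, with the rest filled in, gives a good value. Can that value be reached at the cost of a $d$-dimensional problem, *without any assumption on how the objective depends on the other variables*? There are $\binom Dd$ candidate sets. Estimating all of them from random samples costs constant regret per sample. Concentrating the samples on promising values of some variables changes the fill-in seen by the other candidates.

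In this paper, we answer the question affirmatively with a Sparse Random Embedding method for Variable Selection, called SRE-VS. With random fill-in, it attains the $d$-dimensional rate $\tilde O(T^{(d+\beta)/(d+2\beta)})$ for every smoothness $\beta>0$, on every bounded objective and in every dimension. The proof rests on a dichotomy. Either a simple search finds a point above the current target value, or the gap to the target is essentially a nonnegative function. In the second case, an entropy inequality shows that fixing a polylogarithmically small fraction of the variables at random changes the mean gap by only a small *relative* error.

We also prove two lower bounds. The first shows that the dependence on $T$, on the exploration rate $\tau$ of the fill-in, and on not knowing $d$ and $\beta$ is optimal up to logarithmic factors. The second shows that logarithmic factors cannot be avoided. For affine subproblems, the price of not knowing the subset is $(\log T)^{\Theta(d)}$.

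## 2 Background

### 2.1 Variable Selection and Fill-in

We maximize a Borel function $f:[0,1]^D\to[0,1]$. The $t$-th evaluation returns $y^t=f(\boldsymbol x^t)+\xi^t$, where the $\xi^t$ are i.i.d., centered and $1$-sub-Gaussian. For a distribution $\pi$, we write $\pi f$ for the mean of $f$ under $\pi$.

A fill-in strategy is a known product distribution $\mu=\mu_1\otimes\cdots\otimes\mu_D$ with
$$\mu_i=\tau\,\mathrm{Unif}[0,1]+(1-\tau)\nu_i ,$$
where $\tau\in(0,1]$ and the distributions $\nu_i$ are arbitrary. Random fill-in has $\tau=1$. A point mass $\nu_i$ gives a mutated default configuration. Taking $\nu_i$ uniform on the $i$-th coordinates of $k$ stored points gives the best-$k$ strategy of [1], with a fixed archive and mutation rate $\tau$.

An optimizer that selects $\mathbb M\subseteq[D]$ and fills in the rest faces the *marginal*
$$f_{\mathbb M}(\boldsymbol u)=\mathbb E_{\boldsymbol\omega\sim\mu}\,f([\boldsymbol u,\boldsymbol\omega_{[D]\setminus\mathbb M}]),\qquad \boldsymbol u\in[0,1]^{\mathbb M}.$$
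Let $V_{\mathbb M}=\sup f_{\mathbb M}$. We study the regret against this optimizer's best value,
$$R_T(\mathbb M)=\sum_{t=1}^T\big(V_{\mathbb M}-f(\boldsymbol x^t)\big).$$
The learner may evaluate any points of $[0,1]^D$.

If $\mathbb M$ contains all valid variables, $R_T(\mathbb M)$ is the ordinary cumulative regret. This can also hold when every variable is valid. For example, let
$$f(\boldsymbol x)=1-\big(1-g(\boldsymbol x_{\mathbb M})\big)\,b(\boldsymbol x_{[D]\setminus\mathbb M}),\tag{1}$$
where $g$ and $b$ take values in $[0,1]$, $\max g=1$, and $b$ is arbitrary. Then $V_{\mathbb M}=\max f$, and $f_{\mathbb M}$ is as smooth as $g$. However, $f$ can be far from every function of few variables.

To measure smoothness, divide $[0,1]^{\mathbb M}$ into closed cells $Q$ of side $1/m$, and let
$$e_{\mathbb M}(r,m)=\max_Q\ \min_{\deg P\le r}\ \sup_Q|f_{\mathbb M}-P|,$$
where $P$ ranges over polynomials of total degree at most $r$. For $L\ge1$, we call $f_{\mathbb M}$

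- *$(\beta,L)$-smooth* if $e_{\mathbb M}(\lceil\beta\rceil,m)\le Lm^{-\beta}$ for all $m$;
- *$L$-analytic* if $e_{\mathbb M}(r,1)\le L2^{-r}$ for all $r$.

Hölder functions satisfy the first condition by Taylor's theorem. Appendix A.5 shows that the two conditions cover the Matérn and squared exponential kernels, respectively, with $L$ independent of $D$.

### 2.2 Regret Bounds in High Dimensions

**Known variables.** For $\beta$-smooth functions of $d$ known variables, the minimax regret is $\tilde\Theta(T^{(d+\beta)/(d+2\beta)})$ [9]. The same lower bound holds for Matérn kernels [10]. Adapting to unknown $\beta$ has a polynomial cost [9, 11, 12].

**Low effective dimension.** Chen et al. [4] identify the valid variables of a Gaussian process (GP) sample path by hierarchical tests. Tyagi and Gärtner [5] obtain the optimal exponent for $\beta\le1$ by hashing the variables into $d$ groups. Random embeddings [6, 7] also assume that $f$ varies in only a few directions. BONSAI [8] favors sparse changes to a default configuration, and its support guarantee assumes strictly irrelevant coordinates.

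**Approximately low effective dimension.** The bounds in [1, 2, 3] allow all variables to be valid, but contain a term of order $\sum_t\sum_{i\notin\mathbb M_t}L_i$. Here $\mathbb M_t$ is the subset selected at iteration $t$, and $L_i$ is the Lipschitz constant of variable $i$. Results on misspecified bandits [13, 14] likewise lose the uniform distance between $f$ and the model. For functions such as Eq. (1), these losses can be constant per evaluation.

**Smoothed regret.** The closest work without structural assumptions is that of Krishnamurthy et al. [15], who compete with a finite family of distributions having bounded densities. Their approach can be applied here with one distribution for each pair of a subset and a cell. Under random fill-in this gives the right exponent for $\beta\le1$, with logarithmic dependence on $D$ in the regret and $\binom Dd$ subsets to enumerate. Averaging over a cell loses order $1/m$ even for affine marginals, so this argument does not give the rates for higher smoothness.

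## 3 SRE-VS Method

SRE-VS searches over a target value $v$. For each target, it runs many short independent *trials*, each of which looks for a point with $f(\boldsymbol x)\ge v$. It never estimates the importance of individual variables.

A trial has a configuration $(d,r,m)$, consisting of a number of variables, a polynomial degree and a grid size. It works on the space $\mathcal Z=(S^2)^d$, where $S^2$ is the unit sphere in $\mathbb R^3$. Each variable enters the selected set $\mathbb S$ independently with a small probability $\rho$. Each $i\in\mathbb S$ then independently receives a map $\gamma_i:\mathcal Z\to[0,1]$.

- With probability $\tau$, the variable is *linked*. We draw, independently and uniformly, a slot $j_i\in[d]$, a direction $\boldsymbol\theta_i\in S^2$, and one of the $m$ grid intervals, with center $c_i$. We set
$$\gamma_i(\boldsymbol z)=c_i+\frac{\langle\boldsymbol\theta_i,\boldsymbol z_{j_i}\rangle}{2m}.$$
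- Otherwise, $\gamma_i$ is a constant drawn from $\nu_i$.

Let $\pi_{\boldsymbol z}$ be the distribution that sets $x_i=\gamma_i(\boldsymbol z)$ for $i\in\mathbb S$ and draws the other variables from $\mu$.

By Archimedes' theorem, $\langle\boldsymbol\theta_i,\boldsymbol z_{j_i}\rangle$ is uniform on $[-1,1]$. Hence
$$\text{for each fixed }\boldsymbol z,\text{ given }\mathbb S,\text{ the values }\gamma_i(\boldsymbol z),\ i\in\mathbb S,\text{ are independent with laws }\mu_i.\tag{2}$$
This is the reason for using spheres. A useful variable can be moved over its whole interval by an affine map, while at each fixed $\boldsymbol z$ a wrongly selected variable has exactly its fill-in distribution.

Several ingredients are borrowed. Random selection comes from Dropout [2], tying variables to slots from [5, 7], and local polynomial models from [9]. The search over several precisions is Levin's work investment strategy (see [18]). Rounding to a randomly shifted grid is used as in replicable learning [19].

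### 3.1 Details of SRE-VS

The inputs are the horizon $T\ge2$, a confidence level $\delta\in(0,1)$ and an exploration budget $B\in[1,T]$. Let
$$H=\lceil\log_2T\rceil,\qquad \lambda=\lceil50\ln(T/\delta)\rceil,\qquad \Theta=[H]\times[H]\times\{1,2,4,\ldots,2^{H-1}\}.$$
For a configuration $(d,r,m)\in\Theta$, set
$$p=\binom{3d+r}{r},\qquad \kappa=\frac1{2^9p^2\lambda},\qquad \rho=\frac{\kappa^2}{2^{12}p^2\lambda^3},\qquad W=\frac{2^{10}p^3\lambda}{\kappa^2}.$$
Algorithm 1 is cut off after $T$ evaluations. We call one pass through its loop a *stage*.

> **Algorithm 1: SRE-VS**
>
> 1. Set $\underline v=0$ and $s=1/3$. Choose any point as the incumbent.
> 2. While $s\ge1/B$:
>    - (a) Set $v=\underline v+s$.
>    - (b) For each $(d,r,m)\in\Theta$, run $\lfloor Bs/W\rfloor$ independent copies of $\mathrm{Trial}(v,s,d,r,m)$.
>    - (c) If some trial returned a point, make one such point the incumbent and set $\underline v=v$.
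>    - (d) Set $s=2s/3$.
> 3. Evaluate the incumbent in all remaining rounds.

A trial makes all its evaluations through a procedure $\mathrm{Run}(\pi,a,b)$, where $a\le b$. This procedure evaluates up to $n=\lambda/a^2$ independent draws from $\pi$. It stops and returns $\bot$ as soon as the sum of $v-y$ within the call exceeds $3bn$. Otherwise, it returns the mean of the $n$ observations.

We also use approximate barycentric spanners [20]. For every nonempty finite $A\subset\mathcal Z$, one can compute in time $\mathrm{poly}(p,|A|)$ at most $p$ *design points* $\boldsymbol z^j\in A$ and functions $\ell_j:A\to[-2,2]$ such that
$$P(\boldsymbol z)=\sum_j\ell_j(\boldsymbol z)P(\boldsymbol z^j)\tag{3}$$
for all $\boldsymbol z\in A$ and all polynomials $P$ of degree at most $r$ on $\mathbb R^{3d}$. We fix a deterministic rule for this choice.

> **Algorithm 2: $\mathrm{Trial}(v,s,d,r,m)$**
>
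> 1. Draw $\mathbb S$ and the maps $\gamma_i$. Let $A$ be the $d$-fold product of a fixed $s/(8dr^2)$-net of $S^2$.
> 2. For each *phase* $\Delta=1,\frac12,\frac14,\ldots$, ending with the first $\Delta\le s/(8p)$:
>    - (a) If $A=\emptyset$, fail. Otherwise compute the design points of $A$, and perform (b)–(d) for each design point $\boldsymbol z^j$ in turn.
>    - (b) For each $a\in\{\frac14,\frac18,\ldots,\frac\Delta8\}$, draw $16a\lambda/\Delta$ *candidates* $\boldsymbol x\sim\pi_{\boldsymbol z^j}$. For each, call $\mathrm{Run}(\delta_{\boldsymbol x},a,a)$, where $\delta_{\boldsymbol x}$ is the point mass. If the result is a number at least $v+a$, return $\boldsymbol x$.
>    - (c) Set $Y_j=\mathrm{Run}(\pi_{\boldsymbol z^j},\kappa\Delta,\Delta)$. If $Y_j=\bot$, fail.
>    - (d) Draw a fresh *shift* $U\sim\mathrm{Unif}[0,1)$. With $w=\Delta/(16p)$, set $\hat Y_j=w(\lfloor Y_j/w+U\rfloor-U)$.
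>    - (e) Replace $A$ by $\{\boldsymbol z\in A:\sum_j\ell_j(\boldsymbol z)\hat Y_j\ge v-\Delta/4\}$.
> 3. Fail.

## 4 Theoretical Analysis

**Regret Analysis.** Theorem 4.1 is our main result. It assumes nothing about $f$ beyond boundedness and measurability. All proofs are in Appendix A.

**Theorem 4.1.** *For every $D$ and every Borel $f:[0,1]^D\to[0,1]$, the following holds with probability at least $1-\delta$. Simultaneously for all $(d,r,m)\in\Theta$ and all $\mathbb M\subseteq[D]$ with $|\mathbb M|=d$, SRE-VS satisfies*
$$R_T(\mathbb M)\le\lambda^4B+3\varepsilon T,\qquad\text{where}\quad \varepsilon=2^9p^2\,e_{\mathbb M}(r,m)+\frac1B\left(\frac{(p\lambda)^{23}\,m}{\tau}\right)^{d}.\tag{4}$$

Optimizing over $r$ and $m$ gives explicit rates. Below, $C$ is an absolute constant and $C_\beta$ depends only on $\beta$.

**Corollary 4.2.** *On the event of Theorem 4.1, the following hold for every $d\ge1$ and every $\mathbb M$ of size $d$.*

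- *(a) If $f_{\mathbb M}$ is $(\beta,L)$-smooth, then $R_T(\mathbb M)\le\lambda^4B+L(d\lambda)^{C_\beta}\,T(\tau^dB)^{-\beta/(d+\beta)}$.*
- *(b) If $f_{\mathbb M}$ is $L$-analytic, then $R_T(\mathbb M)\le\lambda^4B+L\lambda^{Cd^2}\,T/(\tau^dB)$.*
- *(c) If $f_{\mathbb M}$ is affine, then $R_T(\mathbb M)\le\lambda^4B+(d\lambda)^{Cd}\,T/(\tau^dB)$.*

*In particular, in case (a) the budget*
$$B^*=T\min\big\{1,(\tau^dT)^{-\beta/(d+2\beta)}\big\}$$
*gives $R_T(\mathbb M)\le\big(\lambda^4+L(d\lambda)^{C_\beta}\big)B^*$.*

For random fill-in, $B^*=T^{(d+\beta)/(d+2\beta)}$. This is the rate for $d$ known variables, and the extra factor is polynomial in $d$ and $\log(T/\delta)$. In case (b), the single choice $B=\sqrt T$ gives regret $\tilde O(\sqrt T)$ for every fixed $d$ and $\tau$.

If variable $i$ has Lipschitz constant $L_i$, then $\max f-V_{\mathbb M}\le\sum_{i\notin\mathbb M}L_i$. Hence the ordinary cumulative regret is at most
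$$\min_{\mathbb M}\Big\{\text{the bound on }R_T(\mathbb M)+T\sum\nolimits_{i\notin\mathbb M}L_i\Big\}.$$
The bound of [1], stated for GP sample paths, pays for the subsets that a method happens to select. Here the penalty is that of the best subset, and the $L_i$ need not be known. For Eq. (1), there is no penalty at all.

**Lower Bound Analysis.** Both lower bounds use $\mathcal N(0,1)$ noise and apply to all algorithms.

**Theorem 4.3.** *For all $d\ge1$ and $\beta>0$, there is $c>0$ with the following property. Let $\tau\in(0,1]$, $\nu_i=\delta_0$, $D\ge d+\lfloor1/\tau\rfloor$ and $B>0$. Suppose that an algorithm has $\mathbb E R_T(\{i\})\le B$ on every function $f(\boldsymbol x)=ax_i$ with $a\in[0,1]$ and $i\in[D]$. Then there are a $C^\infty$ function $f$ and a set $\mathbb M$ of size $d$, with $f_{\mathbb M}$ being $(\beta,1)$-smooth, such that*
$$\mathbb E R_T(\mathbb M)\ge cT\min\big\{1,(\tau^dB)^{-\beta/(d+\beta)}\big\}.$$
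*Consequently, every algorithm has worst-case expected regret $\Omega(B^*)$ over pairs $(f,\mathbb M)$ with $|\mathbb M|=d$ and $(\beta,1)$-smooth marginal. The same statements hold if the fill-in is replaced by $\mu_i=\delta_0$.*

Taking $\delta=1/T$ in Corollary 4.2, the minimax regret is therefore $\tilde\Theta(B^*)$.

The theorem also gives the cost of not knowing $d$ and $\beta$. For $B\ge\sqrt{T/\tau}$, SRE-VS has regret $\tilde O(B)$ on the functions $ax_i$. Every algorithm with this guarantee must pay the second term of Corollary 4.2(a), up to logarithmic factors.

Finally, taking $\tau=T^{-1/d}$ shows that deterministic fill-in forces linear regret once $D\ge d+T^{1/d}$.

The next theorem shows that the exponent of the logarithm in Corollary 4.2(c) must grow linearly with $d$.

**Theorem 4.4.** *Let $\tau=1$, fix $d$, and let $T$ be sufficiently large. Put $n=\lfloor(\log_2T)/(10d)\rfloor$ and let $D\ge dn$. For every algorithm, there are $f$ and a set $\mathbb M$ of size $d$, with $f_{\mathbb M}$ affine, such that*
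$$\mathbb E R_T(\mathbb M)\ge\sqrt{n^dT}/64 .$$

An algorithm that knows $\mathbb M$ achieves $O(\sqrt{2^dT})$ by treating the vertices of $[0,1]^{\mathbb M}$ as arms [21, Chapter 9]. Thus, the price of selection for affine marginals is $(\log T)^{\Theta(d)}$.

**Computational Complexity Analysis.** We count one arithmetic operation or one scalar random draw as one step. Drawing an embedding or a query point costs $\mathcal O(D)$, and every trial makes at least one evaluation. All other work takes place on a net of size $\mathcal O(dr^2/s)^{2d}$, where $d,r\le H$ and $p,1/s\le T$. The total time spent on configurations with at most $d$ slots is thus $\mathcal O(DT)+T^{\mathcal O(d)}$. No subsets of $[D]$ are enumerated.

**Insight.** Variable selection needs a small subset with a good, smooth marginal. It does not need the other variables to be unimportant. The role of the ambient dimension is taken by $1/\tau$: fill-in with exploration rate $\tau$ turns $T$ evaluations into an effective sample size of $\tau^dT$. A greedier fill-in may raise the benchmark $V_{\mathbb M}$, and this is the price of competing with it.

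## 5 Conclusion

In this paper, we showed that the best $d$-variable subproblem of any bounded objective can be matched with regret independent of the ambient dimension. We determined the minimax regret up to logarithmic factors, including its dependence on the fill-in strategy.

The results have limitations. The constants are very large, and we make no claim about practical performance or about MCTS-VS itself. The fill-in distribution in the benchmark is fixed in advance, whereas a best-$k$ archive changes during a run. Competing with a changing archive is a natural next problem.

## References

[1] L. Song, K. Xue, X. Huang, C. Qian. Monte Carlo tree search based variable selection for high dimensional Bayesian optimization. *NeurIPS*, 2022.

[2] C. Li, S. Gupta, S. Rana, V. Nguyen, S. Venkatesh, A. Shilton. High dimensional Bayesian optimization using dropout. *IJCAI*, 2017.

[3] Y. Shen, C. Kingsford. Computationally efficient high-dimensional Bayesian optimization via variable selection. arXiv:2109.09264, 2021.

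[4] B. Chen, R. M. Castro, A. Krause. Joint optimization and variable selection of high-dimensional Gaussian processes. *ICML*, 2012.

[5] H. Tyagi, B. Gärtner. Continuum armed bandit problem of few variables in high dimensions. *WAOA*, 2013.

[6] Z. Wang, F. Hutter, M. Zoghi, D. Matheson, N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *JAIR*, 2016.

[7] A. Nayebi, A. Munteanu, M. Poloczek. A framework for Bayesian optimization in embedded subspaces. *ICML*, 2019.

[8] S. Daulton, D. Eriksson, M. Balandat, E. Bakshy. BONSAI: Bayesian optimization with natural simplicity and interpretability. arXiv:2602.07144, 2026.

[9] Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: Generalization to Hölder space. *AISTATS*, 2021.

[10] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

[11] A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.

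[12] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.

[13] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[14] J. Dong, L. F. Yang. Does sparsity help in learning misspecified linear bandits? arXiv:2303.16998, 2023.

[15] A. Krishnamurthy, J. Langford, A. Slivkins, C. Zhang. Contextual bandits with continuous actions: Smoothing, zooming, and adapting. *JMLR*, 2020.

[16] F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 1986.

[17] R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.

[18] O. Goldreich. On multiple input problems in property testing. *RANDOM*, 2014.

[19] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.

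[20] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.*, 2008.

[21] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

## A Details of Theoretical Analysis

### A.1 Detailed Proof of Theorem 4.1

We show that every trial is cheap (Lemma A.3), and that a trial with a suitable configuration succeeds with probability bounded below independently of $D$ (Lemma A.4).

We begin with the entropy inequality. It combines a standard form of Shearer's lemma [16] with Pinsker's inequality, in the spirit of [17].

**Lemma A.1.** *Let $\boldsymbol X\sim\mu$ have finitely many independent coordinates, and let $\varphi(\boldsymbol X)\in[0,1]$ have mean $a>0$. Let $\mathbb S$ contain each index independently with probability $\rho$, independently of $\boldsymbol X$. Let $\varphi_{\mathbb S}$ be obtained by integrating out the coordinates outside $\mathbb S$. Then*
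$$\mathbb E\,|\varphi_{\mathbb S}(\boldsymbol X_{\mathbb S})-a|\le a\sqrt{2\rho\ln(1/a)}.$$

*Proof.* Let $\sigma$ have density $\varphi/a$ with respect to $\mu$. Put
$$k_i=\mathbb E_\sigma\,\mathrm{KL}\big(\sigma(X_i\in\cdot\mid X_1,\ldots,X_{i-1})\,\|\,\mu_i\big).$$
By the chain rule, $\sum_ik_i=\mathrm{KL}(\sigma\|\mu)\le\ln(1/a)$.

In the chain rule for the marginal $\sigma_{\mathbb S}$, the term of $i\in\mathbb S$ conditions only on the earlier coordinates in $\mathbb S$. By convexity of KL, that term is at most $k_i$. Hence
$$\mathbb E_{\mathbb S}\,\mathrm{KL}(\sigma_{\mathbb S}\|\mu_{\mathbb S})\le\mathbb E_{\mathbb S}\sum_{i\in\mathbb S}k_i\le\rho\ln(1/a).$$
The density of $\sigma_{\mathbb S}$ is $\varphi_{\mathbb S}/a$. Pinsker's inequality gives $\mathbb E_{\boldsymbol X}|\varphi_{\mathbb S}/a-1|\le\sqrt{2\,\mathrm{KL}(\sigma_{\mathbb S}\|\mu_{\mathbb S})}$, and Jensen's inequality completes the proof. ∎

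Next we control the noise. For the analysis, we let all stages finish even if this takes more than $T$ evaluations, and we bound the regret of every initial segment. The *loss* of a sequence of evaluations within a stage is the sum of $v-f(\boldsymbol x^t)$ over the sequence.

Let $\pi^t$ be the distribution passed to the call of Run that makes evaluation $t$. Let $\mathcal E$ be the event that every window of $j$ consecutive evaluations during the stages satisfies
$$\Big|\sum\xi^t\Big|\le\sqrt{j\lambda}\qquad\text{and}\qquad\Big|\sum(y^t-\pi^tf)\Big|\le\sqrt{j\lambda}.$$

**Lemma A.2.** *On $\mathcal E$, every call $\mathrm{Run}(\pi,a,b)$ has the following properties.*

- *(i) Every initial segment has loss at most $5b\lambda/a^2$.*
- *(ii) A returned number is within $a$ of $\pi f$.*
- *(iii) If $\pi f\ge v-2b$, the result is not $\bot$.*

*Proof.* For $j\le n$, we have $\sqrt{j\lambda}\le na\le nb$. This gives (ii).

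Before the last evaluation of a segment, the sum of $v-y$ is at most $3bn$. The loss of the segment is therefore at most $3bn+bn+1\le5bn$, which is (i).

Under the hypothesis of (iii), every partial sum of $v-y$ is at most $2bn+bn$. ∎

A trial is run only if $Bs\ge W\ge64p$, and all its phases have $\Delta>s/(16p)$. Hence $4/\Delta\le64p/s\le T$. It follows that
$$\text{the number of phases, the number of values of }a\text{ in step 2(b), and }\ln(e/\Delta)\text{ are at most }\lambda.\tag{5}$$

**Lemma A.3.** *A trial makes at most $W/s^2$ evaluations. On $\mathcal E$, each of its initial segments has loss at most $W/s$, and a returned point satisfies $f(\boldsymbol x)\ge v$. Moreover, $P(\mathcal E)\ge1-\delta/2$.*

*Proof.* At one design point of phase $\Delta$, the number of evaluations is at most
$$\sum_a\frac{16a\lambda}\Delta\cdot\frac\lambda{a^2}+\frac\lambda{\kappa^2\Delta^2}\le\frac{256\lambda^2}{\Delta^2}+\frac\lambda{\kappa^2\Delta^2}\le\frac{2\lambda}{\kappa^2\Delta^2}.$$
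By Lemma A.2(i) and Eq. (5), the loss there is at most
$$\sum_a\frac{16a\lambda}\Delta\cdot\frac{5\lambda}a+\frac{5\lambda}{\kappa^2\Delta}\le\frac{80\lambda^3}\Delta+\frac{5\lambda}{\kappa^2\Delta}\le\frac{6\lambda}{\kappa^2\Delta}.$$
Each phase has at most $p$ design points. Over all phases, $\sum\Delta^{-2}\le512p^2/s^2$ and $\sum\Delta^{-1}\le32p/s$. This gives the two cost bounds. The claim about a returned point follows from Lemma A.2(ii).

A stage thus makes at most $|\Theta|B/s$ evaluations, and all stages together make at most $3H^3B^2\le T^7$. Extend the two sequences in the definition of $\mathcal E$ by zeros after the last stage. Both are martingale differences that are conditionally sub-Gaussian with variance proxy at most $5/4$. The Azuma–Hoeffding inequality and a union bound over the windows give
$$P(\mathcal E^c)\le4T^{14}e^{-0.4\lambda}\le\delta/2.\qquad∎$$

We now turn to the main step. A *position* in a trial is a pair consisting of a phase and an index $j\le p$. By Eq. (5), there are at most $p\lambda$ positions.

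The *seed* of a trial consists of its embedding and, for each position, the shift and the vectors $\boldsymbol\omega\sim\mu$ that supply the unselected coordinates of the candidates. We may assume that the seeds of a stage are drawn independently when the stage starts.

**Lemma A.4.** *Consider $\mathrm{Trial}(v,s,d,r,m)$ with $Bs\ge W$. Suppose that $|\mathbb M|=d$, $V_{\mathbb M}\ge v+s$ and $\zeta:=e_{\mathbb M}(r,m)\le s/(2^9p^2)$. Let $q=(\rho\tau/(dm))^d$. There is a set of* lucky *seeds, of probability at least $q/2$, such that on $\mathcal E$ a trial with a lucky seed returns a point.*

*Proof.* **Step 1: Alignment.** Choose $\boldsymbol u^*$ with $f_{\mathbb M}(\boldsymbol u^*)\ge V_{\mathbb M}-s/8$, and a cell $Q$ containing it. Choose a polynomial $P$ of degree at most $r$ with $|f_{\mathbb M}-P|\le\zeta$ on $Q$.

Call the embedding *aligned* if, for every $j\in[d]$, the $j$-th variable of $\mathbb M$ is linked to slot $j$ and its interval is the $j$-th side of $Q$. This has probability $q$. We condition on alignment and on the directions $\boldsymbol\theta_i$ for $i\in\mathbb M$. The rest of the seed keeps its distribution.

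The map $\gamma_{\mathbb M}=(\gamma_i)_{i\in\mathbb M}$ is affine and maps $\mathcal Z$ onto $Q$. Put $F=f_{\mathbb M}\circ\gamma_{\mathbb M}$. Then $F$ is within $\zeta$ of the polynomial $P\circ\gamma_{\mathbb M}$, whose degree is at most $r$.

On $Q$, we have $|P|\le2$. Rescale $Q$ to $[-1,1]^d$. Markov's inequality for polynomials bounds each partial derivative of $P$ by $2r^2$. Moving a preimage of $\boldsymbol u^*$ to a nearest net point $\boldsymbol z^\circ$ thus changes $P\circ\gamma_{\mathbb M}$ by at most $s/4$. Therefore
$$F(\boldsymbol z^\circ)\ge V_{\mathbb M}-s/8-s/4-2\zeta\ge v+s/2.\tag{6}$$

**Step 2: An ideal trial.** For $\boldsymbol z\in\mathcal Z$, define two functions of the variables outside $\mathbb M$:
$$\varphi^+_{\boldsymbol z}=\big(f([\gamma_{\mathbb M}(\boldsymbol z),\cdot\,])-v\big)_+,\qquad \varphi^-_{\boldsymbol z}=\big(v-f([\gamma_{\mathbb M}(\boldsymbol z),\cdot\,])\big)_+ .$$
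They take values in $[0,1]$, because $v\in(0,1)$ in Algorithm 1. Let $a^\pm(\boldsymbol z)$ be their means under the fill-in, so that $F-v=a^+-a^-$. Call $\boldsymbol z$ *rich* in phase $\Delta$ if $a^+(\boldsymbol z)\ge\Delta$.

The *ideal trial* follows Algorithm 2 with the same shifts, but skips step 2(b), uses $Y_j=F(\boldsymbol z^j)$, and stops at the first rich design point. It does not depend on the embedding outside $\mathbb M$.

We claim that at the start of each of its phases,
$$\boldsymbol z^\circ\in A\qquad\text{and}\qquad F\ge v-\Delta\ \text{ on }A.\tag{7}$$
This holds for $\Delta=1$. Suppose that it holds in phase $\Delta$ and that the phase is completed. We have $|\hat Y_j-F(\boldsymbol z^j)|\le w$, and $\zeta\le\Delta/(32p)$ since $\Delta>s/(16p)$. Applying Eq. (3) to $P\circ\gamma_{\mathbb M}$ gives, on $A$,
$$\Big|\sum_j\ell_j\hat Y_j-F\Big|\le2p(w+\zeta)+\zeta\le\Delta/4 .$$
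By Eq. (6), step 2(e) keeps $\boldsymbol z^\circ$. Every point that it keeps has $F\ge v-\Delta/2$. This proves Eq. (7).

The ideal trial must reach a rich design point. Otherwise, all design points of the last phase satisfy $|F-v|\le\Delta\le s/(8p)$, by Eq. (7) and $F-v\le a^+<\Delta$. Applying Eq. (3) to $P\circ\gamma_{\mathbb M}-v$ would give
$$F(\boldsymbol z^\circ)-v\le2p(\Delta+\zeta)+\zeta<s/2,$$
contradicting Eq. (6).

**Step 3: Lucky seeds.** Call an aligned seed *lucky* if the following hold along its ideal trial.

- (L1) At each non-rich design point $\boldsymbol z$, we have $|\pi_{\boldsymbol z}f-F(\boldsymbol z)|\le\kappa\Delta$.
- (L2) At each such point, the rounding map of step 2(d) is constant on $[F(\boldsymbol z)-2\kappa\Delta,\,F(\boldsymbol z)+2\kappa\Delta]$.
- (L3) At the rich design point $\boldsymbol z$, we have $\pi_{\boldsymbol z}(f-v)_+\ge\Delta/2$.
- (L4) At the rich design point, for some $a$, a candidate drawn for $a$ satisfies $f(\boldsymbol x)\ge v+2a$.

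To bound the failure probabilities of (L1) and (L3), condition also on all shifts. The ideal design points are then fixed. By Eq. (2), Lemma A.1 applies to $\varphi^\pm_{\boldsymbol z}$ with the random set $\mathbb S\setminus\mathbb M$. It gives
$$\mathbb E\,\big|\pi_{\boldsymbol z}\varphi_{\boldsymbol z}^\pm-a^\pm\big|\le a^\pm\sqrt{2\rho\ln(1/a^\pm)},\tag{8}$$
where the right side is read as $0$ if $a^\pm=0$.

At a non-rich point, $a^+<\Delta$, and $a^-=a^++v-F\le2\Delta$ by Eq. (7). The function $a^2\ln(e/a)$ increases on $(0,1]$. By Eq. (5), both right sides of Eq. (8) are therefore at most $2\Delta\sqrt{2\rho\lambda}$. Since $\sqrt{\rho\lambda}=\kappa/(64p\lambda)$, we obtain
$$\mathbb E\,|\pi_{\boldsymbol z}f-F(\boldsymbol z)|\le8\Delta\sqrt{\rho\lambda}=\frac{\kappa\Delta}{8p\lambda}.$$
So (L1) fails at this point with probability at most $1/(8p\lambda)$.

At the rich point, $a^+\ge\Delta$. By Eq. (8), the probability that $\pi_{\boldsymbol z}\varphi^+_{\boldsymbol z}<a^+/2$ is at most $2\sqrt{2\rho\lambda}\le1/(8p\lambda)$. Summing over positions, (L1) or (L3) fails with probability at most $1/8$.

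For (L2), note that the shifts of earlier phases determine whether the ideal trial reaches a position, and which design point it has there. The shift of that position is independent of them. So (L2) fails there with probability at most $4\kappa\Delta/w=1/(8p\lambda)$. The total is again at most $1/8$.

Finally, condition on the embedding and the shifts, and suppose that (L3) holds. The intervals $[2a,4a]$, for $a$ as in step 2(b), cover $[\Delta/4,1]$. Integrating the tail of $(f-v)_+$ gives
$$\Delta/2\le\Delta/4+\sum_a2a\,\pi_{\boldsymbol z}\{f\ge v+2a\}.$$
By Eq. (5), some $a$ has $\pi_{\boldsymbol z}\{f\ge v+2a\}\ge\Delta/(8a\lambda)$. Its $16a\lambda/\Delta$ independent candidates all miss this set with probability at most $e^{-2}$.

An aligned seed is therefore lucky with probability at least $1-1/4-e^{-2}>1/2$.

**Step 4: The actual trial.** Suppose that the seed is lucky and $\mathcal E$ holds. We show by induction that the actual trial has the same design points as the ideal trial until it returns a point.

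At a non-rich design point, Eq. (7) and (L1) give $\pi_{\boldsymbol z}f\ge v-2\Delta$. By Lemma A.2 and (L1), step 2(c) returns a number within $2\kappa\Delta$ of $F(\boldsymbol z)$. By (L2), its rounded value equals the ideal one. The two trials thus update $A$ identically.

Unless it has already returned a point, the actual trial reaches the rich design point. There, the candidate in (L4) passes its test by Lemma A.2(ii) and (iii). ∎

We can now prove the theorem.

*Proof of Theorem 4.1.* Among the finitely many choices of $\mathbb M$ and $(d,r,m)$ in the theorem, fix one that maximizes $V_{\mathbb M}-3\varepsilon$. Eq. (4) for this choice implies Eq. (4) for all the others. Write $V=V_{\mathbb M}$.

Since $p\lambda\ge2^7$ and $d\le p$, we have
$$\lambda W=2^{28}p^7\lambda^4\le(p\lambda)^{11},\qquad d/\rho=2^{30}dp^6\lambda^5\le(p\lambda)^{12}.$$
The definition of $\varepsilon$ therefore gives $B\varepsilon\ge\lambda W/q$.

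Consider a stage with $s\ge\varepsilon$ and $V\ge v+s$. Lemma A.4 applies, and the stage runs at least $\lambda/(2q)$ trials with our configuration. Given the history before the stage, the probability that none has a lucky seed is at most $e^{-\lambda/4}$. There are at most $2.5\ln T$ stages, and $2.5e^{-\lambda/4}\ln T\le\delta/2$. So with probability at least $1-\delta$, the event $\mathcal E$ holds and every such stage returns a point. We assume this from now on.

By Lemma A.3, the incumbent always has value at least $\underline v$. We claim that whenever the loop condition is tested,
$$V-\underline v\le3\max\{s,\varepsilon\}.\tag{9}$$
This holds initially. For the induction step, there are three cases.

- If $s<\varepsilon$, the bound persists because $\underline v$ never decreases.
- If $s\ge\varepsilon$ and $V<v+s$, then $V-\underline v<2s$ already.
- If $s\ge\varepsilon$ and $V\ge v+s$, the stage raises $\underline v$ by $s$, so $V-\underline v\le2s$ afterwards.

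Since $2s$ is three times the next value of $s$, Eq. (9) follows.

Now take an initial segment of a stage, with $n$ evaluations. By Lemma A.3, its loss is at most $|\Theta|B$, and $n\le|\Theta|B/s$. By Eq. (9), its regret is at most
$$|\Theta|B+(V-v)n\le|\Theta|B+3(s+\varepsilon)n\le4|\Theta|B+3\varepsilon n.$$
After the last stage, $s<1/B\le\varepsilon$, so each evaluation of the incumbent has regret at most $3\varepsilon$. Summing over the first $T$ evaluations gives
$$R_T(\mathbb M)\le10H^3B\ln T+3\varepsilon T\le\lambda^4B+3\varepsilon T.\qquad∎$$

The decisive estimate is Eq. (8). Its error is proportional to the current gap $\Delta$, up to a logarithm, so one polylogarithmically small $\rho$ works at all scales. A variance bound would require $\rho$ to be polynomially small in $\Delta$, and the factor $\rho^{-d}$ would then change the exponent of the regret. Rounding ensures that the estimate is needed only at the few points of the ideal trial, rather than uniformly over $\mathcal Z$.

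### A.2 Detailed Proof of Corollary 4.2

We always have $R_T(\mathbb M)\le T$.

(a) Let $r=\lceil\beta\rceil$, so that $p\le(3d+1)^r\le(d\lambda)^r$. If $r>H$, then $T<2^r$, and the claim is trivial for large $C_\beta$. Otherwise, let $\Lambda=(p\lambda)^{23}$ and define $m_0$ by $m_0^{d+\beta}=B\tau^d/\Lambda^d$. Then
$$m_0^{-\beta}\le\Lambda^\beta(\tau^dB)^{-\beta/(d+\beta)}.$$
If $m_0<1$, the claim is again trivial.

If $m_0\ge1$, let $m$ be the largest power of two not exceeding $m_0$. Then $(\Lambda m)^d\le B\le T$, so $(d,r,m)\in\Theta$. In Eq. (4), we have $\varepsilon\le(2^{9+\beta}p^2L+1)m_0^{-\beta}$, which proves (a).

If $\tau^dT\ge1$, then $T(\tau^dB^*)^{-\beta/(d+\beta)}=B^*$. Otherwise $B^*=T$. This proves the last assertion of the corollary.

(b), (c) Both are trivial if $d>H$, since then $\lambda^d\ge T$. For (b), use the configuration $(d,H,1)$, for which $e_{\mathbb M}(H,1)\le L/T$ and $p\le(H+1)^{3d}\le\lambda^{3d}$. For (c), use $(d,1,1)$, for which $e_{\mathbb M}(1,1)=0$ and $p=3d+1$. ∎

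### A.3 Detailed Proof of Theorem 4.3

Both lower bounds use the divergence decomposition [21, Chapter 15]. If $P_0$ and $P_1$ are the laws of the history under objectives $f^0$ and $f^1$, up to a stopping time $\sigma\le T$, then
$$\mathrm{KL}(P_0\|P_1)=\tfrac12\,\mathbb E_0\sum_{t\le\sigma}\big(f^0(\boldsymbol x^t)-f^1(\boldsymbol x^t)\big)^2.\tag{10}$$
As in [11, 12], a decoy makes exploration costly. The additional feature here is that the instances hide a subset as well as a cell.

Let $n=d+\lfloor1/\tau\rfloor-1$, and set
$$k=\big\lceil C_1\max\{1,(\tau^dB)^{1/(d+\beta)}\}\big\rceil,\qquad\varepsilon=c_1k^{-\beta}.$$
The constants $C_1\ge64$ and $c_1\le1/2$ depend only on $d$ and $\beta$, and are chosen below.

Divide $(1/2,1)^d$ into $k^d$ open cubes $Q$ of side $1/(2k)$. Let $b_Q$ be a rescaled copy of a fixed $C^\infty$ bump, supported in $Q$, with values in $[0,1]$ and maximum $1$. Let $\psi:[0,1]\to[0,1]$ be $C^\infty$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$. For $\mathbb M\subseteq[n]$ of size $d$, define
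$$f^0(\boldsymbol x)=\frac\varepsilon8x_{n+1},\qquad f^{\mathbb M,Q}(\boldsymbol x)=f^0(\boldsymbol x)+\varepsilon\,b_Q(\boldsymbol x_{\mathbb M})\prod_{i\in[n+1]\setminus\mathbb M}\psi(x_i).$$

The product has $\lfloor1/\tau\rfloor$ factors. Under either fill-in in the theorem, each factor has mean at least $1-3\tau/4$. By Bernoulli's inequality, the product has mean $h\in[1/4,1]$.

The marginal of $f^{\mathbb M,Q}$ on $\mathbb M$ is thus a nonnegative constant plus $h\varepsilon b_Q$, so $V_{\mathbb M}\ge\varepsilon/4$. For $r=\lceil\beta\rceil$, approximation by a constant or by a Taylor polynomial gives
$$e_{\mathbb M}(r,m)\le C'\varepsilon\min\{1,(k/m)^{r+1}\}\le C'c_1m^{-\beta},$$
where $C'$ depends only on $d$ and $\beta$. The marginal is $(\beta,1)$-smooth if $c_1\le1/C'$.

The function $f^{\mathbb M,Q}$ differs from $f^0$ only on the set
$$\{\boldsymbol x:\ \boldsymbol x_{\mathbb M}\in Q,\ x_i<1/2\text{ for all }i\in[n+1]\setminus\mathbb M\}.$$
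These sets are pairwise disjoint. Since $n\ge1/(2\tau)$, their number is
$$K=\binom ndk^d\ge\max\big\{64,\ (k/(2d\tau))^d\big\}.$$

Under $f^0$, every evaluation has nonnegative regret, and an evaluation in one of these sets has regret at least $\varepsilon/16$. So for some pair $(\mathbb M,Q)$, the number $N$ of evaluations in its set satisfies
$$\mathbb E_0N\le\min\{T,16B/\varepsilon\}/K.$$
Let $f^1=f^{\mathbb M,Q}$. For large enough $C_1$, Eq. (10) gives
$$\mathrm{KL}(P_0\|P_1)\le8\varepsilon B/K\le8(2d)^dC_1^{-(d+\beta)}\le2^{-11}.$$
By Pinsker's inequality, $\mathbb E_1N\le T/64+T/64$. Hence
$$\mathbb E_1R_T(\mathbb M)\ge\varepsilon T/4-\varepsilon T/8-\varepsilon\,\mathbb E_1N\ge\varepsilon T/16,$$
which is the first claim.

For the second claim, let $R$ be the algorithm's worst-case expected regret. The function $ax_i$, together with any $\mathbb M\ni i$ of size $d$, belongs to the class, and $R_T(\mathbb M)=R_T(\{i\})$ for this pair. The first claim therefore applies to every $B>R$. Letting $B\downarrow R$ gives
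$$R\ge cT\min\{1,(\tau^dR)^{-\beta/(d+\beta)}\},$$
and rearranging gives $R=\Omega(B^*)$. ∎

### A.4 Detailed Proof of Theorem 4.4

Take disjoint blocks $I_1,\ldots,I_d\subseteq[D]$ of size $n$. We consider the $K=n^d$ sets $\mathbb M=\{i_1,\ldots,i_d\}$ with $i_j\in I_j$. Let
$$\varepsilon=\tfrac18\sqrt{K/T},\qquad \chi=\varepsilon\,dn\,4^{dn}.$$
Since $4^{dn}\le T^{1/5}$, for sufficiently large $T$ we have
$$K\ge8,\qquad 1/T\le\varepsilon\le1/2,\qquad\chi\le1/4,\qquad2\chi^2\varepsilon T\le1/64.$$

Define
$$h(\boldsymbol x)=\frac1d\sum_{j=1}^d\prod_{i\in I_j}x_i,\qquad A_{\mathbb M}=\{\boldsymbol x:\ x_{i_j}<x_i\text{ for all }j\text{ and all }i\in I_j\setminus\{i_j\}\}.$$
The sets $A_{\mathbb M}$ are pairwise disjoint. Given $\boldsymbol x_{\mathbb M}$, random fill-in falls outside $A_{\mathbb M}$ with probability
$$g(\boldsymbol x_{\mathbb M})=1-\prod_j(1-x_{i_j})^{n-1}\le n\sum_jx_{i_j}.$$

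Let $G_{\mathbb M}(\boldsymbol x)$ equal $2^{d(n-1)}$ if all block variables outside $\mathbb M$ are at least $1/2$, and $0$ otherwise. Its mean is $1$. Where it is nonzero, $h\ge2^{-(n-1)}\sum_jx_{i_j}/d$. Hence the function $c_{\mathbb M}=\varepsilon\,g(\boldsymbol x_{\mathbb M})\,G_{\mathbb M}$ satisfies $0\le c_{\mathbb M}\le\chi h$.

Our instances are
$$f^0=1-\varepsilon-h/2,\qquad f^{\mathbb M}=f^0+\varepsilon\mathbf 1_{A_{\mathbb M}}+c_{\mathbb M}.$$
They take values in $[0,1]$, because $f^{\mathbb M}\ge f^0\ge0$ and
$$1-f^{\mathbb M}\ge\varepsilon(1-\mathbf 1_{A_{\mathbb M}})+h/4.\tag{11}$$
The marginals on $\mathbb M$ of the last two terms of $f^{\mathbb M}$ sum to $\varepsilon(1-g)+\varepsilon g=\varepsilon$. The marginal of $f^{\mathbb M}$ is therefore $1-2^{-n}\sum_jx_{i_j}/d$. It is affine, and $V_{\mathbb M}=1$.

Let $\sigma$ be the first time at which $\sum_th(\boldsymbol x^t)\ge\varepsilon T$, or $T$ if there is no such time. Then $\sum_{t\le\sigma}h(\boldsymbol x^t)\le2\varepsilon T$. Let $N_{\mathbb M}$ count the evaluations in $A_{\mathbb M}$ up to time $\sigma$.

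Choose $\mathbb M$ with $\mathbb E_0N_{\mathbb M}\le T/K$, and let $f^1=f^{\mathbb M}$. By Eq. (10) and $h^2\le h$,
$$\mathrm{KL}(P_0\|P_1)\le\varepsilon^2\,\mathbb E_0N_{\mathbb M}+\chi^2\,\mathbb E_0\sum_{t\le\sigma}h(\boldsymbol x^t)\le\frac1{64}+\frac1{64}.$$
We have $P_0(N_{\mathbb M}\le T/2)\ge1-2/K\ge3/4$. Pinsker's inequality then gives $P_1(N_{\mathbb M}\le T/2)\ge5/8$.

On this event, Eq. (11) shows that the regret is at least $\varepsilon T/4$ if $\sigma<T$, and at least $\varepsilon T/2$ if $\sigma=T$. Under $f^1$ the regret is never negative. Hence
$$\mathbb E_1R_T(\mathbb M)\ge\varepsilon T/8=\sqrt{KT}/64.\qquad∎$$

### A.5 Details of Smoothness for Kernel Classes

Let $f$ belong to the unit ball of the reproducing kernel Hilbert space of a continuous stationary kernel with unit variance. Then $|f|\le1$, and our results apply to $(1+f)/2$.

By Bochner's theorem, $f(\boldsymbol x)=\mathbb E[c(\boldsymbol\vartheta)e^{\mathrm i\langle\boldsymbol\vartheta,\boldsymbol x\rangle}]$, where $\boldsymbol\vartheta$ follows the spectral measure and $\mathbb E|c|^2\le1$. Averaging over the fill-in multiplies $c$ by a factor of modulus at most $1$. So $f_{\mathbb M}$ has a representation of the same form, with frequencies $\boldsymbol\vartheta_{\mathbb M}$.

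Fix a cell of side $1/m$ with center $\boldsymbol u_0$, and let $Y=\|\boldsymbol\vartheta_{\mathbb M}\|_1/m$. Replace $e^{\mathrm i\langle\boldsymbol\vartheta_{\mathbb M},\boldsymbol u-\boldsymbol u_0\rangle}$ by its Taylor polynomial of degree $r$ when $Y^{r+1}\le(r+1)!$, and by $0$ otherwise. Taking real parts and applying the Cauchy–Schwarz inequality gives
$$e_{\mathbb M}(r,m)^2\le\mathbb E\Big[\min\big\{1,\ Y^{r+1}/(r+1)!\big\}^2\Big].$$

For the Matérn kernel of smoothness $\beta$, each coordinate of $\boldsymbol\vartheta$ is a scaled Student variable with $2\beta$ degrees of freedom. Hence $P(Y>y)\le C'(my)^{-2\beta}$. With $r=\lceil\beta\rceil$,
$$e_{\mathbb M}(r,m)^2\le\int_0^1(2r+2)y^{2r+1}P(Y>y)\,dy=O(m^{-2\beta}).$$

For the squared exponential kernel, $\boldsymbol\vartheta$ is Gaussian, and its moments give
$$e_{\mathbb M}(r,1)\le\big(C'\sqrt{r+1}\big)^{r+1}/(r+1)!=O(2^{-r}).$$

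In both cases, the constants depend only on $|\mathbb M|$, the length scales of the variables in $\mathbb M$, and, for Matérn kernels, $\beta$. ∎
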